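# The Detection Boundary for Functional Matched Pairs with Missingness in a Single Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much incomplete observations can contribute to a test for equal mean functions in functional matched pairs when curves of the second arm are missing completely at random. We assume that the first arm has bounded kurtosis and that its unknown covariance operator dominates that of the within-pair differences up to a constant. For every such operator and every mean difference, we give an explicit finite-sample detection boundary. It is sharp, up to constant factors in the two sample sizes, in a local minimax sense in which the eigenfunctions are unknown. The complete pairs set the noise level, whereas the total number of subjects sets the number of directions in which the noise can be whitened. Incomplete curves can therefore improve the detection rate by a power of their number. For mean differences that are sufficiently rough relative to the noise, six complete pairs give a consistent five percent test of exchangeability as the number of incomplete curves grows. The boundary is attained by a suitably tuned sign-flipping test that whitens with the product of two independent sample covariance operators. This test keeps its level in finite samples under exchangeability, and asymptotically under equal means if the differences have bounded kurtosis. For covariance operators of infinite rank, data-driven tuning costs at most a logarithmic factor.

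**Keywords:** Effective Dimension, Hotelling's Test, Incomplete Observations, Minimax Testing, Randomization Test, Unknown Covariance Operator.

## 1 Introduction and Motivation

When curves are recorded at baseline and at follow-up, dropout leaves $n_1$ complete pairs and $n_2$ unpaired baseline curves. Baumeister, Pauly and Smaga (2026) developed bootstrap tests for equal mean functions that use all $n=n_1+n_2$ subjects, extending the scalar procedures of Amro et al. (2021). Their tests are asymptotically valid and consistent when $n_1$ and $n_2$ grow proportionally. Their motivation, however, is the study with few complete pairs, and their simulations go down to $n_1=6$. This raises the question of what the incomplete curves are worth to the best possible test.

Mean estimation suggests a modest answer. In the Gaussian model of those simulations, with within-pair correlation $\rho$, the incomplete curves reduce the variance of the best linear unbiased estimator by a factor of at most $2/(1+\rho)$. But they also carry information on the covariance operator, and hence on the directions in which the noise is small. In infinite dimension, such directions can make a difference almost perfectly visible (Delaigle & Hall, 2012).

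Covariance information is usually exploited by ridge-regularized Hotelling tests (Chen et al., 2011). For dimension proportional to the sample size, Li et al. (2020) study minimaxity within this family, and Robinson and Latimer (2025) optimize over shrinkage estimators. Hagrass et al. (2024) obtain minimax rates for spectrally regularized kernel tests over smoothness classes, with comparable sample sizes. Aoshima and Yata (2018) remove a fixed number of strong spikes. Blanchard and Fermanian (2021) allow arbitrary covariances and determine the separation rate in the $L^2$-distance. That rate is governed by the noisiest directions, so it does not reward knowledge of the covariance. For discrete distributions, a large sample from one population is known to reduce the sample needed from the other (Bhattacharya & Valiant, 2015; Diakonikolas & Kane, 2016). We are not aware of a result that says, for an arbitrary spectrum and among all tests, how much of the benefit of a known covariance can be recovered from $n$ curves.

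We give such a result, assuming bounded kurtosis of the baseline curve $X$ and $\operatorname{Cov}(X-Y)\preceq\sigma^2\Gamma$ with $\sigma^2\le4$. Here, $Y$ is the follow-up curve and $\Gamma=\operatorname{Cov}(X)$. For a mean difference $\delta$, we define a signal-to-noise ratio $\mathcal R_M(\delta,\Gamma)$ that allows whitening in $M$ effective dimensions. Over a local class of laws with unknown eigenfunctions, detection is

$$
\text{possible if }\ n_1\mathcal R_{cn}\ge C\sigma^2,\qquad\text{and impossible if }\ n_1\mathcal R_{8n}\le c\sigma^2,
$$

apart from constant lower limits on the sample sizes. The attaining test uses a quadratic form that may be indefinite. Ridge regularization of a single sample covariance operator can have a signal-to-noise ratio that is smaller by an unbounded factor.

Section 2 introduces the model. Section 3 constructs the tests and states their level and power. The matching lower bound follows in Section 4, and Section 5 illustrates the consequences. Section 6 discusses limitations. All proofs are collected in Appendix A.

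## 2 A Model and a Measure of Detectability

Let $\mathcal T$ be a compact interval and $H=L^2(\mathcal T)$. We write $\|\cdot\|_{\mathrm{HS}}$ for the Hilbert–Schmidt norm and $\preceq$ for the positive semidefinite order. Let $(X_j,Y_j)$, $j\in\{1,\dots,n\}$, be independent copies of a square-integrable pair $(X,Y)$ in $H\times H$. The second arm is missing completely at random. We condition on the missingness pattern, so that $Y_j$ is observed exactly for $j\le n_1$. The case $n_2=0$ is allowed.

Put $D=X-Y$, $\delta=\mathrm E D$, $\Sigma=\operatorname{Cov}(D)$ and $\Gamma=\operatorname{Cov}(X)$. The hypotheses are

$$
\mathcal H_0:\ \delta=0,\qquad \mathcal H_1:\ \delta\ne0 .
$$

Fix $K\ge3$. A centred random element $Z$ has *kurtosis at most $K$* if $\mathrm E\langle Z,u\rangle^4\le K(\mathrm E\langle Z,u\rangle^2)^2$ for all $u\in H$. The power results rest on two conditions.

**Assumptions.**

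- **(A1)** $\Gamma\neq0$, and $X-\mathrm EX$ has kurtosis at most $K$.
- **(A2)** $\Sigma\preceq\sigma^2\Gamma$ for some $\sigma>0$.

Assumption (A1) is common in functional regression (Cai & Yuan, 2012) and holds with $K=3$ for Gaussian curves. If both arms have the same covariance operator, (A2) holds with $\sigma^2=4$ under any within-pair dependence.

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the positive eigenvalues of $\Gamma$. For $\lambda>0$, define the *signal profile* and the *effective dimension*

$$
s(\lambda)=\langle\delta,(\Gamma+\lambda)^{-1}\delta\rangle,\qquad d(\lambda)=\sum_j\frac{\gamma_j^2}{\gamma_j^2+\lambda^2}.
$$

For $M\ge1$, let $\mathcal M_M$ be the set of nonzero, finitely supported positive measures on $\{\lambda>0:d(\lambda)\le M\}$. For such a measure, put

$$
s(\mu)=\int s(\lambda)\,\mu(d\lambda),\qquad v(\mu)=\Big\|\int\Gamma(\Gamma+\lambda)^{-1}\mu(d\lambda)\Big\|_{\mathrm{HS}} .
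$$

These are the signal and the noise of the quadratic form $\int(\Gamma+\lambda)^{-1}\mu(d\lambda)$. Our measure of detectability is

$$
\mathcal R_M=\mathcal R_M(\delta,\Gamma)=\sup_{\mu\in\mathcal M_M}\frac{s(\mu)}{v(\mu)},\qquad \mathcal R_\infty=\sup_M\mathcal R_M .
$$

Letting $\lambda\to\infty$ gives $\mathcal R_M\ge\|\delta\|^2/\|\Gamma\|_{\mathrm{HS}}$, the familiar ratio of $L^2$-type tests. Note that $d(\lambda)$ involves squared eigenvalues. It can be far smaller than the usual effective dimension $\operatorname{tr}\Gamma(\Gamma+\lambda)^{-1}$.

Throughout, $\alpha\in(0,1)$ is the significance level. The letter $C$ denotes constants that depend only on $K$ and $\alpha$ and may change from line to line.

## 3 Statistical Methodology

Let $n\ge16$. We reserve the first $k=\min\{n_1,\lceil n/2\rceil\}\ge n_1/2$ pairs for the test statistic. These are all complete pairs if $n_2\ge n_1$. The baseline curves of the other subjects are used to estimate the quadratic form.

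Put $m=\lfloor(n-k)/8\rfloor\ge n/32$. From disjoint couples of the remaining baseline curves, form $4m$ differences $W=(X_i-X_{i'})/\sqrt2$. They are independent and centred, with covariance $\Gamma$. Split them into four batches of size $m$, and let $S_1,\dots,S_4$ be the batch averages of $W\otimes W$. Define

$$
\hat F_\lambda=(\lambda+S_2)(\lambda^2+S_1S_2)^{-1},\qquad \hat A_\mu=\frac12\int(\hat F_\lambda+\hat F_\lambda^*)\,\mu(d\lambda).
$$

The inverse exists because $S_1S_2$ has finite rank and nonnegative eigenvalues. The population version $F_\lambda=(\lambda+\Gamma)(\lambda^2+\Gamma^2)^{-1}$ satisfies

$$
(\Gamma+\lambda)^{-1}\preceq F_\lambda\preceq2(\Gamma+\lambda)^{-1}.\tag{1}
$$

The product $S_1S_2$ contains no inner product of a curve with itself. This device underlies the cross-data-matrix method of Yata and Aoshima (2010), and it is related to two-sided matrix sketching (Tropp et al., 2017). Here it permits whitening until $d(\lambda)$ is of order $n$, for every spectrum.

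**Proposition 1.** *Assume (A1) and $\delta\ne0$, and let $\mu\in\mathcal M_M$. With probability at least $1-C\sqrt{M/n}$,*

$$
\langle\delta,\hat A_\mu\delta\rangle\ge\frac{s(\mu)}2,\qquad \|\Gamma^{1/2}\hat A_\mu\Gamma^{1/2}\|_{\mathrm{HS}}\le5v(\mu),\qquad\|\Gamma^{1/2}\hat A_\mu\delta\|^2\le25\,v(\mu)s(\mu).
$$

The measure can be chosen from the last two batches. Given a cap $M\ge1$, let $J=\lceil\log_2M\rceil$ and

$$
\hat d(\lambda)=\operatorname{tr}S_3S_4(\lambda^2+S_3S_4)^{-1}.
$$

For $\ell\in\{0,\dots,J\}$, let $\hat\lambda_\ell>0$ solve $\hat d(\lambda)=2^{\ell+1}$, omitting indices without a solution. The measure $\hat\mu_M$ puts mass $2^{-\ell/2}$ at $\hat\lambda_\ell$.

### 3.1 Sign-flipping procedure

Let $\mu$ be fixed or equal to $\hat\mu_M$. For $\varepsilon\in\{-1,1\}^k$, put

$$
Q_\varepsilon=\sum_{i\ne j\le k}\varepsilon_i\varepsilon_j\langle D_i,\hat A_\mu D_j\rangle ,
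$$

and write $Q$ for its value at $\varepsilon=(1,\dots,1)$. The $p$-value and the test are

$$
\hat p=2^{-k}\,\#\{\varepsilon:Q_\varepsilon\ge Q\},\qquad\varphi_\mu=\mathbb 1\{\hat p\le\alpha\}.
$$

With the identity in place of $\hat A_\mu$, this is the statistic of Chen and Qin (2010) with the randomization studied by Wang and Xu (2019). The level requires neither (A1) nor (A2).

**Theorem 2.** *Let $\mu$ be fixed or equal to $\hat\mu_M$.*

1. *If $D$ and $-D$ have the same law, in particular if $(X,Y)$ is exchangeable, then $\mathrm E\varphi_\mu\le\alpha$.*
2. *If $\mathcal H_0$ holds and $D$ has kurtosis at most $K$, then $\mathrm E\varphi_\mu\le\alpha+o(1)$ as $n_1\to\infty$, uniformly over all such laws, all $n_2$ and all choices of $\mu$.*

The smallest possible $p$-value is $2^{1-k}$. This explains the condition on $n_1$ in the next result.

**Theorem 3.** *Let the Assumptions hold, let $\delta\ne0$ and $M\ge1$, and suppose that $2^{1-n_1}<\alpha$.*

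1. *For every $\mu\in\mathcal M_M$,*
$$
1-\mathrm E\varphi_\mu\le C\sqrt{\frac Mn}+C\,\frac{\sigma^2v(\mu)}{n_1s(\mu)} .
$$
2. *If $\Gamma$ has infinite rank, then*
$$
1-\mathrm E\varphi_{\hat\mu_M}\le C\sqrt{\frac Mn}+C\,\frac{\sigma^2\log(2M)}{n_1\mathcal R_M}.
$$

## 4 The Detection Boundary

A lower bound needs a class of laws, since a test tailored to a single law would already know its eigenfunctions. Fix a reference pair consisting of any $\delta\ne0$ and any covariance operator $\Gamma\ne0$. Let $\mathcal P(\delta,\Gamma)$ be the class of all laws that satisfy the Assumptions with the given $K$ and $\sigma$, and whose mean difference $\delta'$ and baseline covariance $\Gamma'$ obey

$$
\gamma_j(\Gamma')\le\gamma_j(\Gamma)\ \text{ for all }j,\qquad\langle\delta',(\Gamma'+\lambda)^{-1}\delta'\rangle\ge s(\lambda)\ \text{ for all }\lambda>0 .
$$

Finite eigenvalue sequences are padded with zeros. These laws have no more noise than the reference pair, and no less signal at any resolution. For example, the two conditions hold if $\delta'=O\delta$ and $\Gamma'\preceq O\Gamma O^*$ for an orthogonal operator $O$. The class does not depend on the sample sizes.

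**Theorem 4.** *Let $(\delta,\Gamma)$ be any reference pair, $0<\sigma^2\le4$ and $\beta\in(0,1-\alpha)$.*

1. *There are $c_0,C_0>0$, depending only on $K$, $\alpha$ and $\beta$, with the following property. If $2^{1-n_1}<\alpha$, $c_0n\ge1$ and*
$$
n_1\,\mathcal R_{c_0n}(\delta,\Gamma)\ge C_0\sigma^2,
$$
*then one test $\varphi_\mu$ has power at least $1-\beta$ throughout $\mathcal P(\delta,\Gamma)$.*
2. *Let $n\ge n_1\ge1$. Every test $\varphi$ that has level $\alpha$ for all exchangeable Gaussian laws satisfies*
$$
\inf_{P\in\mathcal P(\delta,\Gamma)}\mathrm E_P\varphi\le\alpha+\frac{9\,n_1\mathcal R_{8n}(\delta,\Gamma)}{\sigma^2}.
$$

The second part applies to all tests, including those based on regression adjustment or imputation. Its least favourable laws are Gaussian, with smooth paths and equal covariance operators in both arms. With $n=n_1$, it bounds every complete-case test. For $\sigma^2=4$, the least favourable arms are independent. The theorem thus also covers the two-sample problem with a common unknown covariance and sample sizes $n$ and $n_1$.

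## 5 Illustrative Consequences

**Polynomial spectra.** In the first example, implied constants may depend on $K$, $\alpha$, $\beta$, the two exponents and the constants in the hypotheses.

**Corollary 5.** *Let $\Gamma$ be injective, with eigenfunctions $e_j$. Suppose that, for some $a>1$, $b>0$ and all $j\ge1$,*

$$
\gamma_j\asymp j^{-a},\qquad\sum_{i\ge j}\langle\delta,e_i\rangle^2\asymp r^2j^{-b},
$$

*and that $q=a-b-1/2\ne0$. Then $\mathcal R_M\asymp r^2M^{\max\{q,0\}}$. In the setting of Theorem 4, with $2^{1-n_1}<\alpha$ and $c_0n\ge1$, the smallest amplitude detectable with power $1-\beta$ throughout $\mathcal P(\delta,\Gamma)$ therefore satisfies*

$$
r^2\asymp\frac{\sigma^2}{n_1}\quad\text{if }q<0,\qquad\qquad r^2\asymp\frac{\sigma^2}{n_1\,n^{q}}\quad\text{if }q>0 .
$$

*For $q>0$, every complete-case test requires $r^2\gtrsim\sigma^2/n_1^{1+q}$.*

The incomplete curves thus leave the rate unchanged for $q<0$ and improve it by the factor $(n/n_1)^q$ for $q>0$. A Brownian bridge covariance and a step function give $q=1/2$. Eigenvalues $j^{-6}$ in the trigonometric basis and a tent function give $q=5/2$.

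For comparison, consider the tests of Baumeister et al. (2026) under their assumptions. They have limiting power $\alpha$ against location shifts with $\sqrt n\|\delta\|_\infty\to0$. Such a shift leaves their covariance estimators and bootstrap laws unchanged, and it moves the scaled mean estimators by $o(1)$.

**A fixed number of complete pairs.** The level in the next result refers to exchangeable laws. At $\alpha=0.05$, the condition on $n_1$ reads $n_1\ge6$.

**Corollary 6.** *Fix $n_1$ with $2^{1-n_1}<\alpha$, let $\sigma^2\le4$, and let $n_2\to\infty$. Level $\alpha$ tests whose power tends to one uniformly on $\mathcal P(\delta,\Gamma)$ exist if and only if $\mathcal R_\infty(\delta,\Gamma)=\infty$.*

If a law satisfies the Assumptions and the conditions of Corollary 5 with $q>0$, the data-driven test with $M=\sqrt n$ is consistent by Theorem 3.

**Why one sample covariance operator is not enough.** Take Gaussian curves with

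$$
\Gamma=e_0\otimes e_0+p^{-1}\sum_{j=1}^pe_j\otimes e_j ,
$$

which is one dominant component plus many small ones. Let $\delta$ be orthogonal to $e_0,\dots,e_p$. For $\lambda=p^{-1/2}$, we have $d(\lambda)\le2$ and $s(\lambda)=\sqrt p\,\|\delta\|^2$. By Proposition 1, our form has a signal-to-noise ratio $\langle\delta,\hat A\delta\rangle/\|\Gamma^{1/2}\hat A\Gamma^{1/2}\|_{\mathrm{HS}}$ of order at least $\sqrt p\,\|\delta\|^2$, with probability at least $1-C/\sqrt n$.

Now let $\Pi$ project onto the span of $N$ centred curves $W_i$. Let $\hat A\succeq0$ be any operator that equals a positive multiple of the identity on the orthogonal complement of this span. Ridge inverses and the removal of sample principal components are of this kind. Its signal-to-noise ratio is at most $\|\delta\|^2/\|(I-\Pi)e_0\|^2$.

As $p\to\infty$, the Gram matrix of the $W_i$ tends to $I+\zeta\zeta^\top$, where $\zeta_i=\langle W_i,e_0\rangle$. Hence $\|(I-\Pi)e_0\|^2\to(1+|\zeta|^2)^{-1}$. The ratio remains of order at most $N\|\delta\|^2$, however large $p$ is.

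## 6 Conclusions

Under bounded kurtosis and covariance domination, the two sample sizes of the design play different roles. The complete pairs enter the detection boundary as a factor, and all subjects together determine the effective dimension up to which the noise can be whitened. For rough mean differences, the second effect is unbounded.

The lower bound concerns a class with unknown eigenfunctions, so reliable prior knowledge of them can give better rates. We have not optimized the constants or the sample splitting, and we report no simulations. With few complete pairs, the level guarantee requires symmetric differences. It remains open how much of the logarithmic cost of data-driven tuning is necessary, and what the boundary is when dropout depends on the baseline curve.

## Appendix A: Proofs and Mathematical Theory

### A.1 Auxiliary results

Write $g_\lambda=(\gamma_j/(\gamma_j+\lambda))_j\in\ell^2$. Its entries are nonnegative and decrease in $\lambda$. Moreover,

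$$
v(\mu)=\Big\|\int g_\lambda\,\mu(d\lambda)\Big\|,\qquad\|g_\lambda\|^2\le d(\lambda)\le2\|g_\lambda\|^2 .\tag{2}
$$

**Moments.** Since $K\ge3$, sums of independent centred elements with kurtosis at most $K$ again have kurtosis at most $K$. In particular, this holds for $W$ under (A1). If $Z$ has kurtosis at most $K$ and $B_1,B_2$ are bounded operators into $H$, then expansion in orthonormal bases and the Cauchy–Schwarz inequality give

$$
\mathrm E\big[\|B_1^*Z\|^2\|B_2^*Z\|^2\big]\le K\,\mathrm E\|B_1^*Z\|^2\;\mathrm E\|B_2^*Z\|^2 .\tag{3}
$$

For a batch average $S$ and $\Delta=S-\Gamma$, it follows that

$$
\mathrm E\|B_1^*\Delta B_2\|_{\mathrm{HS}}^2\le\frac Km\operatorname{tr}(B_1^*\Gamma B_1)\operatorname{tr}(B_2^*\Gamma B_2).\tag{4}
$$

**A block inverse.** We linearize the product $S_1S_2$, as is customary in random matrix theory. For $\lambda>0$ and trace-class $S,T\succeq0$, put

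$$
G(S,T)=T(\lambda^2+ST)^{-1}=T^{1/2}(\lambda^2+T^{1/2}ST^{1/2})^{-1}T^{1/2}\succeq0 .
$$

Direct multiplication shows that

$$
\mathbf G(S,T):=\begin{pmatrix}S&-\lambda\\ \lambda&T\end{pmatrix}^{-1}=\begin{pmatrix}G(S,T)&\lambda(\lambda^2+TS)^{-1}\\ -\lambda(\lambda^2+ST)^{-1}&G(T,S)\end{pmatrix}.
$$

Thus $\hat F_\lambda$ is the difference of the two blocks in the first column of $\mathbf G(S_1,S_2)$. The symmetric part of $\mathbf G^{-1}$ is $\operatorname{diag}(S,T)$, so

$$
\mathbf G^*\operatorname{diag}(S,T)\,\mathbf G=\mathbf G\operatorname{diag}(S,T)\,\mathbf G^*=\tfrac12(\mathbf G+\mathbf G^*)=\operatorname{diag}\big(G(S,T),G(T,S)\big).\tag{5}
$$

With $B=S^{1/2}TS^{1/2}$, we have $S^{1/2}G(S,T)S^{1/2}=B(\lambda^2+B)^{-1}\preceq I$. Therefore,

$$
S\,G(S,T)\,S\preceq S .\tag{6}
$$

Furthermore,

$$
\langle u,G(S,T)u\rangle=\min_x\big\{\langle x,Sx\rangle+\lambda^{-2}\langle u-Sx,T(u-Sx)\rangle\big\},
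$$

because the convex objective is stationary at $x=G(S,T)u$. Hence $G(S,T)$ is concave in $T$.

Put $d_T(\lambda)=\operatorname{tr}\Gamma G(\Gamma,T)$, so that $d_\Gamma=d$. For a batch average $T$, Jensen's inequality yields

$$
\mathrm E\,G(\Gamma,T)\preceq G(\Gamma,\Gamma),\qquad\mathrm E\,d_T(\lambda)\le d(\lambda).\tag{7}
$$

In the next two lemmas, (A1) holds, $S$ is a batch average, $T\succeq0$ is a fixed trace-class operator, and $L=8K$. For $\underline\lambda>0$, let $\mathcal E(S,T)$ be the event that $G(S,T)\preceq L\,G(\Gamma,T)$ for all $\lambda\ge\underline\lambda$. The first lemma uses the small-ball method (Koltchinskii & Mendelson, 2015).

**Lemma 7.** $\Pr(\mathcal E(S,T)^c)\le C\sqrt{d_T(\underline\lambda)/m}$.

*Proof.* Write $\Gamma_T=T^{1/2}\Gamma T^{1/2}$ and $S_T=T^{1/2}ST^{1/2}$. Since inversion reverses the order and $L\ge1$, it suffices to obtain $\Gamma_T+\underline\lambda^2\preceq L(S_T+\underline\lambda^2)$.

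Consider all $u$ with $\langle u,(\Gamma_T+\underline\lambda^2)u\rangle=1$, and put $\xi_i(u)=\langle T^{1/2}W_i,u\rangle$. Let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) each cost a factor of two, and they give

$$
\mathrm E\sup_u\Big|\frac1m\sum_i|\xi_i(u)|-\mathrm E|\xi_1(u)|\Big|\le4\,\mathrm E\sup_u\Big|\frac1m\sum_i\varepsilon_i\xi_i(u)\Big|\le4\sqrt{\frac{d_T(\underline\lambda)}m}.
$$

By Markov's inequality, the first supremum is at most $(8K)^{-1/2}$ outside an event of the stated probability. Suppose that it is.

If $\underline\lambda^2\|u\|^2\ge1/2$, the required inequality holds at $u$. Otherwise, $\mathrm E\xi_1^2\ge1/2$, and Hölder's inequality gives $\mathrm E|\xi_1|\ge(\mathrm E\xi_1^2)^{3/2}(\mathrm E\xi_1^4)^{-1/2}\ge(2K)^{-1/2}$. Then $\langle u,S_Tu\rangle\ge(m^{-1}\sum_i|\xi_i|)^2\ge1/L$. $\square$

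Fix a trace-class operator $\Lambda\succeq0$, and put $\mathbf V=\operatorname{diag}(\Lambda^{1/2},\Lambda^{1/2})$. Write $\|B\|_\Lambda=\|\Lambda^{1/2}B\Lambda^{1/2}\|_{\mathrm{HS}}$ on $H$ and $\|\mathbf B\|_\Lambda=\|\mathbf V\mathbf B\mathbf V\|_{\mathrm{HS}}$ on $H\times H$. Define

$$
w_T=\operatorname{tr}\Lambda\{G(\Gamma,T)+G(T,\Gamma)\},\qquad z_T=\|\mathbf G(\Gamma,T)\|_\Lambda .
$$

**Lemma 8.** *For $\lambda\ge\underline\lambda$ and $\mathcal E=\mathcal E(S,T)$,*

$$
\mathrm E\big[\mathbb 1_{\mathcal E}\|\mathbf G(S,T)-\mathbf G(\Gamma,T)\|_\Lambda^2\big]\le C\,\frac{w_T^2+d_Tz_T^2}m,\tag{8}
$$

$$
\mathrm E\big[\mathbb 1_{\mathcal E}\,|\operatorname{tr}SG(S,T)-d_T|\big]\le C\Big(\frac{d_T}{\sqrt m}+\frac{d_T^2}m\Big).\tag{9}
$$

*Proof.* Abbreviate $G=G(S,T)$, $G_0=G(\Gamma,T)$ and $\mathbf G_0=\mathbf G(\Gamma,T)$. Let $\iota x=(x,0)$, $B_1=\iota^*\mathbf G_0^*\mathbf V$ and $B_2=\iota^*\mathbf G_0\mathbf V$. Two applications of the resolvent identity give

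$$
\mathbf V\{\mathbf G(S,T)-\mathbf G_0\}\mathbf V=-B_1^*\Delta B_2+B_1^*\Delta G\Delta B_2 .
$$

By (5), both operators $\Psi_i=B_i^*\Gamma B_i$ are dominated by $\frac12\mathbf V(\mathbf G_0+\mathbf G_0^*)\mathbf V$. Hence $\operatorname{tr}\Psi_i\le w_T$ and $\|\Psi_i\|_{\mathrm{HS}}\le z_T$. By (4), the first term has expected squared norm at most $Kw_T^2/m$.

For the second term, put $\Theta_i=B_i^*\Delta G\Delta B_i\succeq0$. The Cauchy–Schwarz inequality for the trace gives

$$
\|B_1^*\Delta G\Delta B_2\|_{\mathrm{HS}}^2\le\|\Theta_1\|_{\mathrm{HS}}\|\Theta_2\|_{\mathrm{HS}} .
$$

On $\mathcal E$, inequality (6) yields

$$
\Delta G\Delta\preceq2SGS+2\Gamma G\Gamma\preceq2S+2L\Gamma\preceq2\Delta+4L\Gamma .
$$

Therefore $\|\Theta_i\|_{\mathrm{HS}}^2\le2\|\Theta_i\|_{\mathrm{HS}}\|B_i^*\Delta B_i\|_{\mathrm{HS}}+4L\operatorname{tr}(\Theta_i\Psi_i)$. Using $2xy\le x^2/2+2y^2$ and $G\preceq LG_0$, we obtain

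$$
\|\Theta_i\|_{\mathrm{HS}}^2\le4\|B_i^*\Delta B_i\|_{\mathrm{HS}}^2+8L^2\|G_0^{1/2}\Delta B_i\Psi_i^{1/2}\|_{\mathrm{HS}}^2 .
$$

By (4), the right-hand side has expectation at most $K(4w_T^2+8L^2d_Tz_T^2)/m$. This proves (8).

For (9), put $B=\lambda^2T^{1/2}(\lambda^2+\Gamma_T)^{-2}T^{1/2}$, so that $0\preceq B\preceq G_0$. The same resolvent expansion gives

$$
\operatorname{tr}SG-d_T=\lambda^2\operatorname{tr}\{(\lambda^2+\Gamma_T)^{-1}-(\lambda^2+S_T)^{-1}\}=\operatorname{tr}(B\Delta)-\operatorname{tr}(B\Delta G\Delta).
$$

By (3), the first term is centred with variance at most $Kd_T^2/m$. On $\mathcal E$, the second trace lies between $0$ and $L\|G_0^{1/2}\Delta G_0^{1/2}\|_{\mathrm{HS}}^2$. By (4), this bound has expectation at most $LKd_T^2/m$. $\square$

### A.2 Proof of Proposition 1

We may assume $M\le m$, since the assertion is otherwise void for large $C$. Let $\underline\lambda$ be the smallest support point of $\mu$. Put $\mathcal E_1=\mathcal E(S_1,S_2)$, $\mathcal E_2=\mathcal E(S_2,\Gamma)$ and $\mathcal E=\mathcal E_1\cap\mathcal E_2$. Lemma 7, applied conditionally on $S_2$ in the case of $\mathcal E_1$, and (7) give $\Pr(\mathcal E^c)\le C\sqrt{M/m}$.

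**Replacing the two sample operators.** Fix $\lambda\ge\underline\lambda$, and write $d=d(\lambda)$, $w=w_\Gamma$, $z=z_\Gamma$ and $\epsilon=(w+\sqrt d\,z)/\sqrt m$. The orthogonal map $(x,y)\mapsto(y,-x)$ commutes with $\mathbf V$ and conjugates $\mathbf G(S,T)$ into $\mathbf G(T,S)$. Thus (8) gives

$$
\mathrm E\big[\mathbb 1_{\mathcal E_2}\|\mathbf G(\Gamma,S_2)-\mathbf G(\Gamma,\Gamma)\|_\Lambda^2\big]\le C\epsilon^2 .
$$

In particular, $\mathrm E[\mathbb 1_{\mathcal E_2}z_{S_2}^2]\le C(z+\epsilon)^2$. By (7) and the definition of $\mathcal E_2$, we also have $\mathrm E[\mathbb 1_{\mathcal E_2}w_{S_2}]\le Lw$ and $\mathrm E\,d_{S_2}\le d$.

Now apply (8) conditionally on $S_2$, followed by the Cauchy–Schwarz inequality:

$$
\mathrm E\big[\mathbb 1_{\mathcal E}\|\mathbf G(S_1,S_2)-\mathbf G(\Gamma,S_2)\|_\Lambda\big]\le\frac C{\sqrt m}\,\mathrm E\big[\mathbb 1_{\mathcal E_2}(w_{S_2}+d_{S_2}^{1/2}z_{S_2})\big]\le C\,\frac{w+\sqrt d\,(z+\epsilon)}{\sqrt m}.
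$$

Since $d\le m$, this is at most $C\epsilon$. Altogether, $\mathrm E[\mathbb 1_{\mathcal E}\|\hat F_\lambda-F_\lambda\|_\Lambda]\le C\epsilon$.

**Choosing $\Lambda$.** Take $\Lambda=\Gamma+\omega\,\delta\otimes\delta$ with $\omega=v(\mu)/s(\mu)$. For $B\succeq0$,

$$
\|B\|_\Lambda=\|B^{1/2}\Lambda B^{1/2}\|_{\mathrm{HS}}\le\|\Gamma^{1/2}B\Gamma^{1/2}\|_{\mathrm{HS}}+\omega\langle\delta,B\delta\rangle .\tag{10}
$$

Up to sign, each block of $\mathbf G(\Gamma,\Gamma)$ lies between $0$ and $F_\lambda$. By (1), (2) and (10), we get $w\le2d+4\omega s(\lambda)$ and $z\le4\{\sqrt d+\omega s(\lambda)\}$. Hence

$$
\epsilon\le\frac{6d(\lambda)+8\sqrt M\,\omega s(\lambda)}{\sqrt m}.
$$

**Integrating over $\lambda$.** By (2), $d(\lambda)\le2\langle g_\lambda,g_{\underline\lambda}\rangle$, and so $\int d(\lambda)\,\mu(d\lambda)\le2\sqrt M\,v(\mu)$. Put $A=\int F_\lambda\,\mu(d\lambda)$. Symmetrization does not increase $\|\cdot\|_\Lambda$. It follows that

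$$
\mathrm E\big[\mathbb 1_{\mathcal E}\|\hat A_\mu-A\|_\Lambda\big]\le C\sqrt{M/m}\;v(\mu).
$$

With the asserted probability, we therefore have $\|\hat A_\mu-A\|_\Lambda\le v(\mu)/2$. By (1) and (10), $\langle\delta,A\delta\rangle\ge s(\mu)$ and $\|A\|_\Lambda\le4v(\mu)$. Every bounded self-adjoint $B$ satisfies

$$
\|B\|_\Lambda^2=\|\Gamma^{1/2}B\Gamma^{1/2}\|_{\mathrm{HS}}^2+2\omega\|\Gamma^{1/2}B\delta\|^2+\omega^2\langle\delta,B\delta\rangle^2 .
$$

The choice $B=\hat A_\mu-A$ gives the first assertion, and $B=\hat A_\mu$ gives the other two. $\square$

### A.3 Proof of Theorem 2

We condition on $A=\hat A_\mu$, which is independent of $D_1,\dots,D_k$. Under symmetry, the joint law of these differences is invariant under the group of sign changes. This proves the first part.

For the second part, it suffices to consider an arbitrary sequence of admissible laws and bounded self-adjoint operators $A$ with $k\to\infty$. If $\Sigma^{1/2}A\Sigma^{1/2}=0$, then $\hat p=1$ almost surely. We may therefore normalize $\|\Sigma^{1/2}A\Sigma^{1/2}\|_{\mathrm{HS}}=1$.

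Fix $N\in\mathbb N$. Let $\varepsilon^0=(1,\dots,1)$, and let $\varepsilon^1,\dots,\varepsilon^N$ be independent uniform sign vectors. Then

$$
\mathrm E\,\hat p^{\,N}=\Pr(Q_{\varepsilon^b}\ge Q_{\varepsilon^0}\text{ for all }b\le N).
$$

The elements $\xi_i=(\varepsilon_i^bD_i)_{b=0}^N$ of $H^{N+1}$ are independent and centred, with covariance $\operatorname{diag}(\Sigma,\dots,\Sigma)$. The vector $\mathbf Q=k^{-1}(Q_{\varepsilon^b})_{b=0}^N$ is affine in each $\xi_i$.

Following Lindeberg's method, replace the $\xi_i$ one at a time by Gaussian elements with the same covariance. At each stage, the part of coordinate $b$ that depends on $\xi_i$ is $2k^{-1}\langle\xi_i^b,A\sum_{j\ne i}\xi_j^b\rangle$. By the kurtosis bound and (3), its fourth moment is at most $16K^2/k^2$. Let $f$ have bounded derivatives up to order three. The first two conditional moments match, so Taylor's formula shows that all replacements together change $\mathrm Ef(\mathbf Q)$ by $O(k^{-1/2})$.

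In the Gaussian version, the coordinates are independent and identically distributed centred quadratic forms with variance $2(k-1)/k$. In particular, they are tight. By Carbery and Wright (2001), a Gaussian polynomial $\zeta$ of degree two satisfies

$$
\sup_x\Pr(|\zeta-x|\le\epsilon)\le C\,\epsilon^{1/2}\operatorname{Var}(\zeta)^{-1/4}.
$$

The constant does not depend on the number of variables, so the bound extends to $L^2$-limits. Every subsequential limit of $\mathbf Q$ thus has independent coordinates with a common continuous law. Hence $\mathrm E\,\hat p^{\,N}\to1/(N+1)$ for all $N$, and $\hat p$ converges to the uniform distribution. $\square$

### A.4 Proof of Theorem 3

**Fixed measure.** If $2^{1-k}\ge\alpha$, then $k=\lceil n/2\rceil$. In this case $n$ is bounded in terms of $\alpha$, and the assertion is void for large $C$. Otherwise, $\alpha-2^{1-k}$ is bounded below by a positive constant depending only on $\alpha$.

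Condition on $A=\hat A_\mu$, and suppose that the conclusions of Proposition 1 hold. For a nonconstant $\varepsilon$, let $I=\{i:\varepsilon_i=-1\}$. Let $\bar D_I$ and $\bar D_{I^c}$ be the corresponding averages. Then

$$
Q-Q_\varepsilon=4|I||I^c|\,\langle\bar D_I,A\bar D_{I^c}\rangle .
$$

The inner product has mean $\langle\delta,A\delta\rangle\ge s(\mu)/2$ and variance

$$
\Big(\frac1{|I|}+\frac1{|I^c|}\Big)\Big(\|\Sigma^{1/2}A\delta\|^2+\frac1k\|\Sigma^{1/2}A\Sigma^{1/2}\|_{\mathrm{HS}}^2\Big).
$$

Since $1/|I|\le2/(|I|+1)$, the sum of the first factor over all nonconstant $\varepsilon$ is at most $2^k\cdot8/k$. By (A2), the second factor is at most $25\sigma^2v(\mu)s(\mu)+25\sigma^4v(\mu)^2/k$. With $x=\sigma^2v(\mu)/(ks(\mu))$, Chebyshev's inequality gives

$$
\mathrm E[\hat p-2^{1-k}\mid A]\le800(x+x^2).
$$

As $\hat p\ge2^{1-k}$, Markov's inequality yields $\Pr(\hat p>\alpha\mid A)\le Cx$, the case $x>1$ being trivial. Together with $k\ge n_1/2$, this proves the first part.

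**A dyadic grid suffices.** Let $\Gamma$ have infinite rank, and define $\lambda_\ell$ by $d(\lambda_\ell)=2^\ell$ for $\ell\ge-1$. We claim that

$$
\mathcal R_M\le6\sum_{\ell=0}^J2^{-\ell/2}s(\lambda_\ell).\tag{11}
$$

Let $\mu\in\mathcal M_M$ with $v(\mu)=1$. Its support lies in $[\lambda_J,\infty)$. On $I_\ell=[\lambda_\ell,\lambda_{\ell-1})$, we have $s(\lambda)\le s(\lambda_\ell)$. Moreover, (2) gives $\mu(I_\ell)\le1/\|g_{\lambda_{\ell-1}}\|\le2\cdot2^{-\ell/2}$.

On $[\lambda_{-1},\infty)$, we have $\lambda\ge\gamma_1$. Hence $g_\lambda\ge(\gamma_j/(2\lambda))_j$ entrywise, while $s(\lambda)\le\|\delta\|^2/\lambda$. This range contributes at most $2\|\delta\|^2/\|\Gamma\|_{\mathrm{HS}}$ to $s(\mu)$. Finally, $d(\lambda_0)=1$ implies $\lambda_0\le\|\Gamma\|_{\mathrm{HS}}$, so that $s(\lambda_0)\ge\|\delta\|^2/(2\|\Gamma\|_{\mathrm{HS}})$. Summing the contributions proves (11).

**Estimating the grid.** We may assume $8M\le m$. Take $\underline\lambda=\lambda_{J+2}$. As in Section A.2, the event $\mathcal E(S_3,S_4)\cap\mathcal E(S_4,\Gamma)$ has probability at least $1-C\sqrt{M/m}$.

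The quantity $\operatorname{tr}SG(S,T)$ is symmetric in $S$ and $T$. At $\lambda=\lambda_\ell$, apply (9) and Markov's inequality twice: first to $(S_4,\Gamma)$, and then, given $S_4$ with $d_{S_4}\le5d/4$, to $(S_3,S_4)$. On the above event, this gives $|d_{S_4}-d|<d/4$ and $|\hat d-d_{S_4}|<d/4$, except with probability $C(m^{-1/2}+2^\ell/m)$.

Sum over $0\le\ell\le J+2$. With probability at least $1-C\sqrt{M/m}$, we obtain $\hat d(\lambda_\ell)<2^{\ell+1}<\hat d(\lambda_{\ell+2})$ for all $\ell\le J$. Then every $\hat\lambda_\ell$ exists and lies in $(\lambda_{\ell+2},\lambda_\ell)$. By (11) and (2),

$$
\hat\mu_M\in\mathcal M_{8M},\qquad s(\hat\mu_M)\ge\mathcal R_M/6,\qquad v(\hat\mu_M)\le2(J+1).
$$

The first part, applied conditionally on $S_3$ and $S_4$, completes the proof. $\square$

### A.5 Proof of Theorem 4

For the first part, choose $\mu\in\mathcal M_{c_0n}$ with $n_1s(\mu)/v(\mu)\ge C_0\sigma^2/2$ for the reference pair. Passing to a law in $\mathcal P(\delta,\Gamma)$ cannot increase $d$ or $v(\mu)$ and cannot decrease $s(\mu)$. Theorem 3 thus bounds the type II error by $C\sqrt{c_0}+2C/C_0$. This is at most $\beta$ for suitable $c_0\le1/16$ and $C_0$.

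For the second part, put $M=8n$ and assume that $R=\mathcal R_M$ is finite. We hide one part of the signal by random signs, as in the known-covariance theory (e.g., Baraud, 2002). The other part is hidden by the uncertainty about the eigenfunctions.

**A least favourable signal.** By the definition of $R$, every convex combination of the vectors $g_\lambda/s(\lambda)$ with $d(\lambda)\le M$ has norm at least $1/R$. Let $x$ be the element of minimal norm in their closed convex hull, and put $y=x/\|x\|^2$. Then $y$ has nonnegative entries and $\|y\|\le R$. The projection inequality $\langle x,g_\lambda/s(\lambda)\rangle\ge\|x\|^2$ gives

$$
\sum_j\frac{\gamma_jy_j}{\gamma_j+\lambda}\ge s(\lambda)\qquad\text{whenever }d(\lambda)\le M .\tag{12}
$$

If $\operatorname{rank}\Gamma\le M$, then (12) holds for all $\lambda>0$, and we put $p=\operatorname{rank}\Gamma$ and $h=0$.

Otherwise, let $d(\lambda_*)=M$ and $h=\lambda_*s(\lambda_*)$. By (2), $h\le R\lambda_*\sqrt M$. Choose a finite $p\le\operatorname{rank}\Gamma$ so large that

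$$
\sum_{j>p}\gamma_jy_j\le h,\qquad\sum_{j\le p}\frac{\gamma_j^2}{\gamma_j^2+\lambda_*^2}\ge M-1 .\tag{13}
$$

Let $f_0,\dots,f_p$ be smooth orthonormal functions with span $H_0$. For $\varepsilon\in\{-1,1\}^p$, define

$$
\Gamma'=\sum_{j=1}^p\gamma_j\,f_j\otimes f_j,\qquad\delta_\varepsilon=\sqrt h\,f_0+\sum_{j=1}^p\varepsilon_j\sqrt{\gamma_jy_j}\,f_j .
$$

The signal profile of $(\delta_\varepsilon,\Gamma')$ is $h/\lambda+\sum_{j\le p}\gamma_jy_j/(\gamma_j+\lambda)$. Where $d(\lambda)\le M$, it dominates $s(\lambda)$ by (12) and the choice of $p$. For $\lambda<\lambda_*$, it does so because $\lambda s(\lambda)$ is nondecreasing, and hence at most $h$.

**Reduction to a Gram matrix.** Put $\rho=1-\sigma^2/4\in[0,1)$. For an orthogonal map $O$ of $H_0$, let $X$ and $X'$ be independent $\mathcal N(0,O\Gamma'O^*)$, and put

$$
Y=\rho X-\sqrt{1-\rho^2}\,X'-O\delta_\varepsilon .
$$

Then $\operatorname{Cov}(D)=(\sigma^2/2)\operatorname{Cov}(X)$, so this law belongs to $\mathcal P(\delta,\Gamma)$. Without the last term, it is an exchangeable Gaussian law. Draw $O$ from the Haar measure and $\varepsilon$ uniformly. It suffices to bound the total variation distance between the two resulting mixtures by $9n_1R/\sigma^2$.

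The data are equivalent to $X_1,\dots,X_n$ and $(\rho X_j-Y_j)/\sqrt{1-\rho^2}$, $j\le n_1$. Apply an orthogonal transformation with constant first row to the last $n_1$ curves. The data then take the form

$$
\big(O(Z_0+\sqrt\tau\,\delta_\varepsilon),\,OZ_1,\dots,OZ_N\big),\qquad\tau=\frac{n_1}{1-\rho^2}\le\frac{4n_1}{\sigma^2},\quad N=n+n_1-1,
$$

with independent $Z_i\sim\mathcal N(0,\Gamma')$. Under the null mixture, $\delta_\varepsilon$ is absent.

Tuples with the same Gram matrix differ by an orthogonal map. Given the Gram matrix, both mixtures are therefore uniform on the same orbit. It remains to compare the Gram matrices, which do not depend on $O$. The component $\sqrt h\,f_0$ merely adds $\tau h$ to the first diagonal entry. By the triangle inequality, we can bound the effects of the random signs and of this shift separately.

**The random signs.** In coordinate $j\ge1$, the standardized shift is $\pm\theta_j$, where $\theta_j^2=\tau y_j$. Let $\zeta$ be standard normal. Since $\log\cosh x\ge x^2/2-x^4/12$, the Kullback–Leibler divergence of the null law from the sign mixture is

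$$
\sum_j\big\{\theta_j^2/2-\mathrm E\log\cosh(\theta_j\zeta)\big\}\le\frac14\sum_j\theta_j^4\le\frac{\tau^2R^2}4 .\tag{14}
$$

By Pinsker's inequality, the signs contribute at most $\tau R/\sqrt8$.

**The diagonal shift.** Let $h>0$. Condition on $Z_1,\dots,Z_N$ and on $\langle Z_0,Z_i\rangle$, $1\le i\le N$. This fixes all other entries of the null Gram matrix. Conditionally, $Z_0$ is Gaussian, and its covariance is $\Gamma'$ minus a positive operator of rank at most $N$. By Weyl's inequality, its positive eigenvalues satisfy $\nu_j\ge\gamma_{j+N}$ for $j+N\le p$. Up to an additive constant,

$$
\|Z_0\|^2=\sum_j\nu_j(\zeta_j+a_j)^2
$$

with independent standard normal $\zeta_j$ and constants $a_j$.

A noncentral $\chi_1^2$ variable is, in law, a central one plus an independent variable. For $\nu'\le\nu$, self-decomposability of the gamma law shows that $\nu\chi_1^2$ is $\nu'\chi_1^2$ plus an independent variable. Group the terms in blocks of six. Then $\|Z_0\|^2$ is distributed as $\xi$ plus an independent variable, where

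$$
\xi=\sum_{i\ge1}\nu_{6i}\,\chi^2_{6,i}
$$

has independent summands.

The location Fisher information of $\chi_6^2$ is $1/4$. Stam's (1959) inequality states that reciprocal Fisher information is superadditive over independent summands. Hence the information $\mathcal I$ of $\xi$ satisfies $1/\mathcal I\ge4\sum_i\nu_{6i}^2$. By (13) and $N\le2n-1$,

$$
\sum_i\nu_{6i}^2\ge\frac16\sum_{j=N+6}^p\gamma_j^2\ge\frac{\lambda_*^2}6(M-N-6)\ge\frac{n\lambda_*^2}6 .
$$

The density $f$ of $\xi$ satisfies $\int|f'|\le\sqrt{\mathcal I}$. A shift by $\tau h$ therefore changes the conditional law in total variation by at most

$$
\frac{\tau h}2\sqrt{\mathcal I}\le\frac{\tau R\lambda_*\sqrt{8n}}{4}\sqrt{\frac6{n\lambda_*^2}}=\sqrt3\,\tau R .
$$

The two contributions add up to at most $(8^{-1/2}+\sqrt3)\,\tau R\le9n_1R/\sigma^2$. $\square$

### A.6 Proofs of Corollaries 5 and 6

For Corollary 5, let $x\ge1$. The solution of $d(\lambda)=x$ satisfies $\lambda\asymp x^{-a}$, and at this point

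$$
s(\lambda)\asymp\sum_j\langle\delta,e_j\rangle^2\min\{j,x\}^a\gtrsim r^2x^{a-b}.
$$

The point masses corresponding to $x=1$ and $x=M$ give $\mathcal R_M\gtrsim r^2\max\{1,M^q\}$. Splitting the sum into dyadic blocks gives $s(\lambda_\ell)\lesssim r^2\sum_{i=0}^\ell2^{i(a-b)}$. By (11),

$$
\mathcal R_M\lesssim r^2\sum_{i=0}^J2^{iq}\lesssim r^2\max\{1,M^q\}.
$$

The rates follow from Theorem 4, which is applied with $n=n_1$ for complete-case tests.

For Corollary 6, first let $\mathcal R_\infty=\infty$. Choose $\mu_n\in\mathcal M_{\sqrt n}$ with $s(\mu_n)/v(\mu_n)\to\infty$. Theorem 3 then gives uniform consistency, as in the first part of Section A.5.

Now let $R=\mathcal R_\infty<\infty$. The argument leading to (12) applies to all $\lambda>0$ at once. Use the Gaussian model of Section A.5 with $\Gamma'=\Gamma$, $O=I$ and $\delta_\varepsilon=\sum_j\varepsilon_j\sqrt{\gamma_jy_j}\,e_j$, where $e_j$ are the eigenfunctions of $\Gamma$. These laws belong to $\mathcal P(\delta,\Gamma)$, and (14) holds for every $n_2$. If a level $\alpha$ test has average type II error $\bar\beta$ over $\varepsilon$, the data-processing inequality gives

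$$
(1-\alpha)\log(1/\bar\beta)-\log2\le\tau^2R^2/4 .
$$

Since $\tau$ does not depend on $n_2$, the error $\bar\beta$ stays bounded away from zero. $\square$
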